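# Standard Acquisition Achieves Linear Speedup in Noise-Free Asynchronous Bayesian Optimization with the RBF Kernel, for Logarithmically Many Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Bayesian optimization works well in experiments even when the acquisition function ignores the evaluations in progress. Without observation noise, existing theory does not explain this, since it promises no more for $q$ workers than for one. We prove a linear speedup for a fixed RBF kernel on a box, with exact observations. First, distinct queries are informative however close together they lie. At accuracy $\varepsilon$, this holds up to an explicit number $m$ of workers, of order between $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Second, the standard Upper Confidence Bound (UCB) almost surely never repeats an unobserved busy location other than a corner of the box. This needs a nondegenerate initial design and an exploration weight that is slightly randomized, or strictly increasing if jobs finish in order. Hence, for $q\le m$ and almost every objective in the unit RKHS ball, standard UCB uses the minimax sequential number of evaluations, up to a factor depending only on the dimension. For fixed lengthscales and $q=o(m)$, the factor is asymptotically below $e$. In dimension at least two, the threshold $m$ is sharp in order for non-repeating rules that maximize the UCB to arbitrarily small tolerance.

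## 1 INTRODUCTION

Bayesian optimization (BO) is a common tool for optimizing simulators and other expensive black-box functions. When several workers are available, it is often run asynchronously: a worker that finishes receives a new query at once, while the others are still busy. Much of the literature on this setting is motivated by the following concern, which we split into two parts.

**Hypothesis 1** (Ignoring busy locations wastes workers; after Riegler et al., 2026). *A standard acquisition function gains little from additional workers, because its queries are either (I) repeated, meaning equal to a busy location, or (II) redundant, meaning so close to one that nothing new is learned.*

Riegler et al. (2026) dispute this hypothesis. With an RBF surrogate, on tasks that include many noise-free test functions, they find that the standard Upper Confidence Bound (UCB) and Expected Improvement (EI) compete well with purpose-built methods. Their regret bound, however, contains a factor $\xi_q$ that diverges as the noise vanishes. The noise-free variance bounds of Takeno and Iwazaki (2026) are finite, but they value $n$ parallel evaluations like $n/q$ sequential ones. Both results are therefore compatible with all but one of the workers being useless.

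In this work, we examine both parts of Hypothesis 1 for the RBF kernel with fixed lengthscales and exact observations. Our contributions are the following.

- We refute (II) for up to $m$ workers, where $m$ is roughly the number of digits of accuracy sought. Distinct queries then satisfy the sequential variance bound, under any schedule and with no condition on their distances (Theorem 1).
- We refute (I) away from the corners of the box, for almost every objective, under mild conditions on the initial design, the schedule and the exploration weights (Theorem 2).
- We deduce that standard UCB with $q\le m$ workers has linear speedup in the minimax sense. For fixed lengthscales and $q=o(m)$, no method can asymptotically improve its worst-case evaluation count by a factor of $e$, even with fully sequential feedback (Theorem 3).
- We show that in dimension at least two, distinctness stops being enough at order $m$ workers, for all lengthscales at most one (Theorem 4).

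## 2 PRELIMINARIES

**Formal problem statement.** We maximize $f$ over $\mathcal X=\prod_{i=1}^d[0,L_i]$, with $L_i\ge1$, and write $f^*=\max_{\mathcal X}f$. Evaluations are exact. Queries $x_1,x_2,\dots$ are numbered in order of dispatch, and the first $n_0$ form an initial design.

A *schedule* with $q$ workers is a nested sequence of sets $C_j\subseteq\{1,\dots,j-1\}$, each omitting at most $q-1$ of these indices. The set $C_j$ lists the jobs completed when $x_j$ is chosen. The observed and busy locations are
$$\mathcal A_j=\{x_l:l\in C_j\},\qquad \mathcal B_j=\{x_l:l<j,\ l\notin C_j\}.$$
We measure performance by the number of bad acquisitions over an infinite run,
$$W(\varepsilon)=\#\{j>n_0:\ f^*-f(x_j)>\varepsilon\}.$$
Once any $n_0+W(\varepsilon)+1$ jobs have finished, the simple regret is at most $\varepsilon$. As $q$ workers finish jobs $q$ times faster than one, a bound on $W(\varepsilon)$ that matches the sequential complexity is a linear speedup.

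**Gaussian Process surrogate.** We use $k(x,y)=\exp(-|x-y|^2/2)$. After rescaling, this is the ARD-RBF kernel on the unit cube with lengthscales $1/L_i$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Given exact values on a finite set $A$, the posterior mean and standard deviation satisfy
$$\sigma(x\mid A)=\max\{g(x):\|g\|\le1,\ g|_A=0\},\tag{1}$$
$$|f(x)-\mu(x\mid A)|\le\|f\|\,\sigma(x\mid A),\qquad\|\mu(\cdot\mid A)\|\le\|f\|\qquad(f\in\mathcal H).\tag{2}$$
We write $\mu_j,\sigma_j$ for the posterior given $\mathcal A_j$. "Almost every objective" refers to an arbitrary fixed Gaussian measure $\nu$ with full support on $\mathcal H$.

**Acquisition functions in asynchronous BO.** The standard acquisition functions are
$$U_j=\mu_j+\sqrt{\beta_j}\,\sigma_j,\qquad \mathrm{EI}_j=\mathbb E_\xi\big(\mu_j+\sqrt{\beta_j}\,\sigma_j\xi-y_j^*\big)_+,$$
where $\xi\sim\mathcal N(0,1)$ and $y_j^*$ is the best observed value. Neither depends on $\mathcal B_j$. Ties are broken by a fixed measurable rule. Earlier guarantees fall into three groups.

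*Noisy* analyses of parallel methods pay either a multiplicative factor (Desautels et al., 2014; Kandasamy et al., 2018; Riegler et al., 2026) or a burn-in of order $q$ times an effective dimension (Chan et al., 2021; Takeno and Iwazaki, 2026). With independent arms, UCB does incur such a burn-in (Lancewicki et al., 2021).

*Sequential noise-free* analyses give much faster rates. See Iwazaki (2025) for UCB, and Bull (2011) and Vazquez and Petit (2026) for EI. We claim no novelty for the case $q=1$.

*Parallel noise-free* bounds are given by Takeno and Iwazaki (2026). For the RBF kernel and arbitrary queries, they prove $\min_{j\le n}\sigma_j(x_j)\lesssim\sqrt{n/q}\,\exp(-c(n/q)^{1/(d+1)})$, and they ask whether parallel simple regret bounds can be tightened. Non-adaptive designs parallelize trivially, so the question of interest concerns acquisition rules.

**Relevant quantities.** For a target standard deviation $e^{-s}$ with $s\ge2$, define
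$$w_i=\log\Big(e+\frac{s}{L_i^2}\Big),\qquad m_i=\frac{s}{w_i},\qquad m=\min_im_i,\qquad N=\prod_{i=1}^d\Big\lceil\frac{L_i}{\sqrt s}\Big\rceil m_i.$$
Note that $w_i\ge1$ and $1\le m\le N$. We will see that $N$ is the sequential complexity and $m$ is the number of workers that can be used at no extra cost. There are two main regimes:

- For fixed lengthscales and $s\to\infty$, we have $m\sim s/\log s$ and $N\sim m^d$.
- If all $L_i\ge\sqrt s$, we have $m\asymp s$ and $N\asymp s^{d/2}\prod_iL_i$.

The symbols $c_d,\varepsilon_d,s_d$ denote positive constants that depend only on $d$ and may differ between statements.

## 3 THEORETICAL ANALYSIS

We treat redundancy first and repetition second, and then combine the two.

### 3.1 Up to $m$ workers, distinct queries are not redundant

**Theorem 1** (Variance bound for distinct queries). *Fix $s\ge2$, any schedule with $q$ workers and any queries in $\mathcal X$. Let $J$ be a set of indices such that the points $x_j$, $j\in J$, are pairwise distinct and satisfy $\sigma_j(x_j)\ge e^{-s}$. Then*
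$$|J|\le3\cdot20^d\,\lceil q/m\rceil\,N.$$
*If $\mathcal X$ is fixed, $s\to\infty$ and $q=o(s/\log s)$, then*
$$|J|\le(1+o(1))\,\frac{(1+1/d)^d}{d!}\Big(\frac{2s}{\log s}\Big)^d.$$

*Proof.* See Appendix A. ∎

Without distinctness a factor $q$ is unavoidable, since each query of a sequential run can be issued $q$ times. Theorem 1 shows that for $q\le m$, exact repetition is the only way to lose that factor.

### 3.2 Busy locations are almost surely not repeated

**Assumption 1.** The objective is a continuous Gaussian process with nondegenerate marginals at distinct points; examples are $f\sim\nu$ and $f\sim\mathcal{GP}(0,k)$. The initial design is deterministic. A fixed part $A_0$ of it is observed first, before any acquisition, and contains two points that differ in every coordinate. In addition, one of the following holds.

- **(a)** The $\beta_j>0$ are independent of each other and of $f$, with non-atomic laws. The schedule may depend on past locations, past observations, and randomness independent of $f$ and the weights.
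- **(b)** The $\beta_j>0$ are deterministic and strictly increasing. Jobs finish in order of dispatch, so that $C_j=\{1,\dots,c_j\}$ with deterministic $c_j$.

In (a), the weights may be uniform on $[2,2+10^{-9}]$. In (b), one may take $\beta_j=2-1/j$, which gives a fully deterministic algorithm.

**Theorem 2** (No repeated queries). *Under Assumption 1, let $x_j$ maximize $U_j$ for all $j>n_0$. Almost surely, whenever $j>n_0$ and $x_j\in\mathcal B_j\setminus\mathcal A_j$, the point $x_j$ is a vertex of $\mathcal X$. Under (a), the same holds for EI.*

*Proof.* See Appendix B. ∎

The variation in $\beta_j$ has a purpose. With a constant weight, a returning duplicate leaves the acquisition function unchanged, so the previous query is issued again.

### 3.3 Standard UCB has linear speedup

As a benchmark, consider sequential methods, possibly randomized, that make $n$ evaluations and then output a point. Let $n^*(\varepsilon)$ be the least $n$ for which some such method is $\varepsilon$-optimal with probability one, for almost every $f$ with $\|f\|\le1$. This also bounds from below the number of completed evaluations needed by any parallel method, provided evaluation times reveal nothing about $f$.

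We consider two ways of running the UCB, both with $\beta_j\in[1,4]$.

- **(E) Exact standard UCB.** Each $x_j$, $j>n_0$, maximizes $U_j$, and Assumption 1 holds with $f\sim\nu$.
- **(D) UCB with a duplicate check.** Each $x_j$, $j>n_0$, satisfies $x_j\notin\mathcal B_j$ and $U_j(x_j)\ge\max U_j-\varepsilon/4$. The objective and schedule are arbitrary, and $\beta_j$ may be constant.

**Theorem 3** (Linear speedup). *Let $\varepsilon\le\varepsilon_d$ and $s=\log(4/\varepsilon)$. Whenever $\|f\|\le1$, we have, surely under (D) and almost surely under (E),*
$$W(\varepsilon)\le4\cdot20^d\,\lceil q/m\rceil\,N,\qquad\text{whereas}\qquad n^*(\varepsilon)\ge c_dN.$$
*If $\mathcal X$ is fixed, $\varepsilon\to0$ and $q=o(m)$, then moreover*
$$W(\varepsilon)\le\big((1+1/d)^d+o(1)\big)\,n^*(\varepsilon).$$

*Proof.* See Appendix C. ∎

Riegler et al. (2026) leave open whether some purpose-built method could beat standard acquisition. In the second regime of Theorem 3, with $n_0=O(q+d)$, its worst-case advantage is asymptotically at most $(1+1/d)^d<e$.

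The same tools cover EI and the Bayes simple regret $\mathrm{BSR}(n)=\mathbb E[f^*-\max_{j\le n}f(x_j)]$.

**Corollary 1** (Expected Improvement). *Let $\varepsilon\le1$, $s=\log(56/\varepsilon)$ and $\beta_j\in[1,4]$. Suppose either that EI is maximized exactly under Assumption 1(a) with $f\sim\nu$, or that $\mathcal A_j\ne\emptyset$, $x_j\notin\mathcal B_j$ and $\mathrm{EI}_j(x_j)\ge\frac12\max\mathrm{EI}_j$ for all $j>n_0$. Whenever $\|f\|\le1$ (almost surely in the first case), at most*
$$4\cdot20^d\lceil q/m\rceil N+28qs$$
*acquisitions are made before an $\varepsilon$-optimal value is observed. For $d\ge3$, this is $O_d(\lceil q/m\rceil N)$.*

**Corollary 2** (Bayes simple regret). *Let $d\ge2$ and $f\sim\mathcal{GP}(0,k)$. Maximize the UCB exactly under Assumption 1, with $\beta_j\in[j,2j]$. There are $c,C>0$ depending only on $\mathcal X$ such that, for $n\ge\max(2n_0,q)$,*
$$\mathrm{BSR}(n)\le C\sqrt n\,e^{-cR\log R},\qquad R=\min\{n^{1/d},(n/q)^{1/(d-1)}\}.$$

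*Proof.* Both corollaries are proved in Appendix D. ∎

The last bound is independent of $q$ for $q\le n^{1/d}$. We do not claim that it is Bayes optimal.

### 3.4 Beyond $m$ workers, distinctness is not enough

**Theorem 4** (Saturation). *Let $d\ge2$, $\varepsilon\le\varepsilon_d$, $s=\log(4/\varepsilon)$, $q\ge1$ and $\delta>0$. Suppose that an initial design of at most $c_dN/m$ points has been observed, and that jobs then run in synchronous rounds of size $q$. There are an objective with $\|f\|\le1$ and a run in which every acquisition is a new location within distance $\delta$ of a maximizer of $U_j$, such that*
$$W(\varepsilon)\ge q\,\lfloor c_dN/m\rfloor.$$

*Proof.* See Appendix E. ∎

For $\beta_j\le4$ the function $U_j$ is 3-Lipschitz, so this run is of type (D) when $\delta\le\varepsilon/12$. The worst-case speedup of that class is therefore of order $\min(q,m)$. Theorem 4 makes no claim about the exact rule (E).

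## 4 CONCEPTUAL ARGUMENTS

### 4.1 The distance to the busy locations cancels

Two exact evaluations at nearby points reveal a value and a directional derivative, and a larger cluster reveals higher derivatives. Informally, derivatives up to order $m$ still matter at accuracy $e^{-s}$, which suggests the threshold in our results.

The usual analysis cannot see this information. It tracks the Gram determinant of the queries, which tends to zero when two of them approach each other. We use the following idea instead.

**Observation 1** (Collisions cancel in a ratio of determinants). *Adding a query near $b$ busy locations shrinks the Gram determinants of two RBF kernels by comparable factors. Considering the busy locations alone, these factors differ by at most a fixed function of the two lengthscales raised to the power $b$, whatever the geometry.*

Lemma 2 makes this precise. The ratio of the two determinants then serves as a potential in which no distance appears.

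### 4.2 Separated queries tolerate a nugget

Extracting derivatives from arbitrarily close points requires exact arithmetic. A version of Theorem 1 survives regularization if the distance $\Delta_j=\operatorname{dist}(x_j,\mathcal B_j)$, which Riegler et al. (2026) measure empirically, is not too small.

**Proposition 1** (Variance bound with a nugget). *Let $s\ge2$, $\delta>0$ and $s'=s+\frac q2\log(1+q/\delta^2)$, and let $N'$ be the value of $N$ at $s'$. Compute $\sigma_j$ with noise variance $\eta^2\le e^{-4s'}$. Then, for any queries and schedule, at most $4\cdot20^dN'$ indices satisfy both $\sigma_j(x_j)\ge e^{-s}$ and $\Delta_j\ge\delta$.*

*Proof.* See Appendix F. ∎

Thus, if $q\log(1+q/\delta^2)=O(s)$, a nugget that is polynomially small in the target accuracy preserves the sequential count up to constants.

## 5 CONCLUSION

For the noise-free RBF model, the worst-case validity of Hypothesis 1 depends on the number of workers. Up to $m$ workers, it is enough that queries are not identical, and standard UCB generically provides this without looking at the busy locations. Beyond $m$ workers, in dimension at least two, distinctness alone guarantees no further speedup.

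Our results assume fixed hyperparameters, and our optimality statements concern the worst case over an RKHS ball. It remains open whether exact standard UCB, on typical objectives and with staggered completions, continues to gain beyond $m$ workers.

## References

- Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
- Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.
- de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constr. Approx.* 6.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Chan, J., Pacchiano, A., Tripuraneni, N., Song, Y. S., Bartlett, P. and Jordan, M. I. (2021). Parallelizing contextual bandits. arXiv:2105.10590.
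- Desautels, T., Krause, A. and Burdick, J. W. (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR* 15.
- DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37.
- Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.
- Kandasamy, K., Krishnamurthy, A., Schneider, J. and Póczos, B. (2018). Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*.
- Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. arXiv:2106.02436.
- Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.
- Riegler, B., Odgers, J. and Fortuin, V. (2026). Standard acquisition is sufficient for asynchronous Bayesian optimization. arXiv:2603.13501.
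- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
- Takeno, S. and Iwazaki, S. (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- Vazquez, E. and Petit, S. (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. Preprint.
- Wang (2026). Preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, as described in Okuno (2026).

## A Proof of Theorem 1

**Setting and notation.** For $\gamma\in(0,\infty)^d$, let $k_\gamma(x,y)=\exp(-\frac12\sum_i\gamma_i(x_i-y_i)^2)$. Write $V_\gamma(x\mid A)$ for its posterior variance and $K_\gamma$ for its Gram matrix. A scalar subscript stands for a constant vector. The RKHS of $k_\gamma$ consists of the functions $e^{-\sum_i\gamma_ix_i^2/2}h(x)$, where $h=\sum_{a\in\mathbb N_0^d}h_ax^a$, with finite squared norm
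$$\|h\|_\gamma^2=\sum_ah_a^2\,a!\,\gamma^{-a}\tag{3}$$
(Steinwart et al., 2006).

Gram determinants are a familiar tool for sequential greedy methods (DeVore et al., 2013; Vazquez and Petit, 2026), and expansions like the one in Lemma 3 appear in the study of flat limits (Barthelmé and Usevich, 2021). Our contribution is to remove the effect of busy locations, using Lemma 2 and a ratio of two determinants.

**Lemma 1.** $V_{\gamma+\theta}(x\mid A\cup B)\ge V_\gamma(x\mid A)\,V_\theta(x\mid B)$.

*Proof.* Let $g,h$ be the extremal functions in (1) for the two factors. Their product vanishes on $A\cup B$. By Aronszajn's (1950) product theorem, it has norm at most $\|g\|\,\|h\|\le1$ in the RKHS of $k_\gamma k_\theta=k_{\gamma+\theta}$. ∎

We have $V_\theta(x\mid\{y\})=1-e^{-\theta|x-y|^2}$ and $(1-e^{-u})^{-1}\le1+1/u$. Applying Lemma 1 to $p\ge|B|$ factors with $\theta=1/p$, some possibly with empty sets, gives
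$$V_1(x\mid B)^{-1}\le\prod_{y\in B}\Big(1+\frac{p}{|x-y|^2}\Big).\tag{4}$$

**Lemma 2** (Sensitivity to the lengthscale). *If $\theta_i\le\Gamma_i$ for all $i$, then for every finite $B$ and every $x$,*
$$V_\Gamma(x\mid B)\le V_\theta(x\mid B)\prod_i(\Gamma_i/\theta_i)^{|B|}.$$

*Proof.* We may assume $x\notin B$ and, by translation, $x=0$. It suffices to show that $\partial\log V_\gamma(0\mid B)/\partial\log\gamma_i\le|B|$. By rescaling $B$, it suffices to do so at $\gamma=1$.

Work with the norm (3) at $\gamma=1$. The function $e_y(x)=e^{x\cdot y}$ represents evaluation at $y$. Comparing coefficients shows that, for finite combinations $u,v$ of such functions,
$$\langle\partial_iu,v\rangle=\langle u,x_iv\rangle,\qquad\|x_iu\|^2=\|\partial_iu\|^2+\|u\|^2.\tag{5}$$

By (1), the smooth function $M(\gamma)=1/V_\gamma(0\mid B)$ equals $\min\{\|h\|_\gamma^2:h(0)=1,\ h|_B=0\}$. Let $h$ be the minimizer at $\gamma=1$, and put $E=\operatorname{span}\{e_y:y\in B\}$. Then $h\perp E$ and $h\in\mathbb R\cdot1+E$. In particular, $\|h\|_\gamma^2$ is finite and smooth in $\gamma$. It dominates $M(\gamma)$, with equality at $\gamma=1$, so the two derivatives agree there:
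$$-\frac{\partial M}{\partial\gamma_i}(1)=\sum_aa_i\,h_a^2\,a!=\|\partial_ih\|^2.$$
It remains to prove that $\|\partial_ih\|^2\le|B|\,\|h\|^2$.

Let $u_1,\dots,u_{|B|}$ be an orthonormal basis of $E$, and let $P$ be the projection onto $E$. Since $\partial_ie_y=y_ie_y$, we have $\partial_iE\subseteq E$. Hence, by (5),
$$\sum_r\|P(x_iu_r)\|^2=\sum_{r,t}\langle u_r,\partial_iu_t\rangle^2=\sum_t\|\partial_iu_t\|^2=\sum_t\|x_iu_t\|^2-|B|.$$
Therefore $\sum_r\|(I-P)(x_iu_r)\|^2=|B|$. Finally, $\partial_ih\in E$ and $h\perp E$, so
$$\|\partial_ih\|^2=\sum_r\langle\partial_ih,u_r\rangle^2=\sum_r\langle h,(I-P)(x_iu_r)\rangle^2\le|B|\,\|h\|^2.\qquad∎$$

**Lemma 3** (Ratio of determinants). *Take $n\ge1$ distinct points in a box with side lengths $\rho_i$. Let $\Gamma_i>2$ and $u_i=\log(\Gamma_i/2)$. Then*
$$\frac1n\log\frac{\det K_2}{\det K_\Gamma}\le\frac14\sum_i\Gamma_i\rho_i^2+\frac12\sum_iu_i-\frac d{d+1}\Big(d!\,n\prod_iu_i\Big)^{1/d}.$$

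*Proof.* Center the box at the origin. Expanding $e^{\sum_i\gamma_ix_iy_i}$ in monomials and applying the Cauchy–Binet formula gives
$$\det K_\gamma=e^{-\sum_{j,i}\gamma_ix_{j,i}^2}\sum_{S\subset\mathbb N_0^d,\ |S|=n}\big(\det[x_j^a]_{j,\,a\in S}\big)^2\prod_{a\in S}\frac{\gamma^a}{a!}.$$
All terms are nonnegative. Comparing them one by one yields
$$\log\frac{\det K_2}{\det K_\Gamma}\le\frac n4\sum_i\Gamma_i\rho_i^2-\min_{|S|=n}\sum_{a\in S}u\cdot a.$$

The union of the cubes $a+[0,1)^d$, $a\in S$, has volume $n$. The integral of $u\cdot t$ over it is $\sum_{a\in S}u\cdot a+\frac n2\sum_iu_i$. Among subsets of the positive orthant of volume $n$, this integral is smallest for the simplex $\{u\cdot t\le R\}$ with $R^d=d!\,n\prod_iu_i$, where it equals $ndR/(d+1)$. ∎

**Lemma 4.** *Let $J$ be a finite nonempty set as in Theorem 1, with locations in a box of side lengths $\rho_i$. Suppose that for each $j\in J$, at most $b$ earlier indices of $J$ lie outside $C_j$. Then, for all $\Gamma_i>2$,*
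$$|J|\le\frac{(1+1/d)^d}{d!\prod_i\log(\Gamma_i/2)}\Big(2s+\big(b+\tfrac12\big)\sum_i\log\Gamma_i+\tfrac14\sum_i\Gamma_i\rho_i^2\Big)^d.$$

*Proof.* For $j\in J$, split the locations of the earlier indices of $J$ into a completed part $A\subseteq\mathcal A_j$ and a remainder $B$ with $|B|\le b$. Lemma 1, Lemma 2 and monotonicity of the variance give
$$V_2(x_j\mid A\cup B)\ge e^{-2s}\,V_1(x_j\mid B)\ge e^{-2s}\Big(\prod_i\Gamma_i\Big)^{-b}V_\Gamma(x_j\mid A\cup B).$$
A Gram determinant is the product of the successive conditional variances. Multiplying over $j\in J$ therefore gives
$$\frac1{|J|}\log\frac{\det K_2}{\det K_\Gamma}\ge-2s-b\sum_i\log\Gamma_i.$$
Combine this with Lemma 3 and use $u_i\le\log\Gamma_i$. ∎

*Proof of Theorem 1.* It suffices to treat finite $J$. We color $J$ in increasing order with $\lceil q/m\rceil$ colors. Each $j$ receives a color that is least frequent among the earlier indices of $J$ outside $C_j$. There are at most $q-1$ such indices, so at most $m$ of them share the color of $j$.

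Next, cut $\mathcal X$ into $\prod_i\lceil L_i/\sqrt s\rceil$ cells with sides $\rho_i\le\min(L_i,\sqrt s)$. Apply Lemma 4 to one color in one cell, with $b=m$ and $\Gamma_i=2e^{w_i}$. Then
$$\tfrac14\Gamma_i\rho_i^2\le\tfrac12(e+1)s\le2s,\qquad\big(m+\tfrac12\big)\log\Gamma_i\le3mw_i\le3s.\tag{6}$$
The bracket in Lemma 4 is at most $7ds$. This class therefore has at most
$$\frac{e\,(7d)^d}{d!}\prod_im_i\le3\cdot20^d\prod_im_i$$
elements. Summing over colors and cells proves the first claim.

For the second claim, apply Lemma 4 to all of $\mathcal X$, with $b=q-1$ and $\Gamma_i=s/\log s$. The bracket is $(2+o(1))s$, and $\log(\Gamma_i/2)\sim\log s$. ∎

## B Proof of Theorem 2

Every non-vertex point of $\mathcal X$ lies in a unique relatively open face $F$ of positive dimension, possibly the interior. Write $\nabla_F$ for the gradient in the free coordinates of $F$. We use the following result.

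**Ax's theorem** (Ax, 1971). *If $r\ge1$ and $u_1,\dots,u_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

Its use to exclude curves of critical points of Gaussian mixtures is due to Wang (2026); see also Okuno (2026) and Améndola and Rodriguez (2026). The next lemma applies that idea to the posterior variance.

**Lemma 5.** *For every finite nonempty $A$ and every face $F$ of positive dimension, the set $\{x\in F:\nabla_F\sigma^2(x\mid A)=0\}$ is countable.*

*Proof.* The function $1-\sigma^2(x\mid A)=k(x,A)K_A^{-1}k(A,x)$ is strictly positive. In the free coordinates $z$, it equals $e^{-|z|^2}P(z)$ for a finite sum $P(z)=\sum_lc_le^{\lambda_l\cdot z}>0$. Its critical points satisfy
$$2z=\frac{\sum_lc_l\lambda_le^{\lambda_l\cdot z}}{P(z)}.\tag{7}$$
Suppose the critical set is not discrete. By the curve selection lemma for real analytic sets, it contains a nonconstant analytic arc $z(t)$. Let $\mathbb K$ be the field generated over $\mathbb C$ by the germs $e^{\lambda_l\cdot z(t)}$. By (7), $\mathbb K$ contains the coordinates of $z(t)$.

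Choose a maximal $\mathbb Q$-independent family $u_1,\dots,u_r$ among the germs $\lambda_l\cdot(z(t)-z(0))$. Every generator of $\mathbb K$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_r})$, so $\mathbb K$ has transcendence degree at most $r$. If $r=0$, then $\mathbb K=\mathbb C$ and the arc is constant, a contradiction. If $r\ge1$, then $\mathbb K$ contains every $u_i$ and $e^{u_i}$, which contradicts Ax's theorem. ∎

Observing a new location $y$ changes the posterior to
$$\mu'=\mu+Zv,\qquad\sigma'^2=\sigma^2-v^2.\tag{8}$$
Here $v$ is the posterior covariance with $y$ divided by $\sigma(y)$, and $Z=(f(y)-\mu(y))/\sigma(y)$. The function $v$ depends only on locations. Under Assumption 1, neither the queries nor the schedule use unobserved values of $f$. Hence $Z$ is a nondegenerate Gaussian variable given the past.

**Lemma 6.** *Under Assumption 1, almost surely, for all $j>n_0$ and all faces $F$ of positive dimension, $\nabla_F\mu_j$ and $\nabla_F\sigma_j^2$ have no common zero in $F$.*

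*Proof.* We use induction, adding observed locations one at a time. Values at previously observed locations change nothing.

For $A\supseteq A_0$ and fixed $x\in F$, we have
$$\nabla_F\mu(x\mid A)=\sum_{y\in A}\alpha_y\,k(x,y)\,(y-x)_F,\qquad\alpha=K_A^{-1}f(A).\tag{9}$$
Two points of $A_0$ differ in every coordinate, so some $(y-x)_F$ is nonzero. If $A$ is deterministic, then $\alpha$ has a density, and (9) takes any given value with probability zero. Applying this with $A=A_0$ at the countably many critical points from Lemma 5 proves the base case.

For the induction step, condition on the past and consider the update (8). The countably many critical points $x$ of $\sigma'^2$ on $F$ are then fixed. If $\nabla_Fv(x)\ne0$, at most one value of $Z$ gives $\nabla_F\mu'(x)=0$. If $\nabla_Fv(x)=0$, then $\nabla_F\sigma^2(x)=\nabla_F\sigma'^2(x)=0$, and the induction hypothesis gives $\nabla_F\mu'(x)=\nabla_F\mu(x)\ne0$. ∎

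*Proof of Theorem 2.* Let $x=x_l\in\mathcal B_j\setminus\mathcal A_j$ lie in a face $F$ of positive dimension. Then $\sigma_j(x)>0$. If $x$ maximizes $U_j$, then
$$\nabla_F\mu_j(x)+\frac{\sqrt{\beta_j}}{2\sigma_j(x)}\nabla_F\sigma_j^2(x)=0.\tag{10}$$
It suffices to show that this has probability zero for each pair $l<j$.

*Case (a).* By Lemma 6, at most one value of $\beta_j$ solves (10). The weight $\beta_j$ is non-atomic and independent of the other quantities in (10).

For EI, stationarity is (10) with $\sqrt{\beta_j}$ replaced by $\psi(\sqrt{\beta_j})$, where
$$\psi(t)=t\,\frac{\varphi(a/t)}{\Phi(a/t)},\qquad a=\frac{\mu_j(x)-y_j^*}{\sigma_j(x)},$$
and $\varphi,\Phi$ are the normal density and distribution function. The function $\psi$ is analytic on $(0,\infty)$ and unbounded, so it takes each value at most countably often. The same conclusion follows.

*Case (b).* Since job $l$ is busy, $C_j\subseteq\{1,\dots,l-1\}$. If $l\le n_0$, then $x$ and $\mathcal A_j$ are deterministic, and (10) has probability zero by (9).

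If $l>n_0$, condition on the values observed when $x_l$ was chosen. These determine $x_1,\dots,x_l$, and hence $\mathcal A_j$. Iterating (8) gives
$$\mu_j=\mu_l+\sum_rZ_rv_r,\qquad\sigma_j^2=\sigma_l^2-\sum_rv_r^2,$$
where the $v_r$ are fixed and the $Z_r$, if there are any, have a joint density. If some $\nabla_Fv_r(x)\ne0$, then (10) has probability zero.

Otherwise, both gradients in (10) are the same at steps $l$ and $j$. Equation (10) holds at step $l$, because $x$ maximizes $U_l$. Moreover, $\sqrt{\beta_j}/\sigma_j(x)>\sqrt{\beta_l}/\sigma_l(x)$. If (10) also held at step $j$, both gradients would vanish, contrary to Lemma 6. ∎

## C Proof of Theorem 3

**Upper bound.** Consider the indices $j>n_0$ with $\sigma_j(x_j)\ge e^{-s}$. They satisfy $x_j\notin\mathcal A_j$. By Theorem 2 or the duplicate check, those at non-vertex locations have pairwise distinct locations. At any one vertex there are at most $q$ of them, because all earlier ones must still be busy when the next is issued. Since $q\le\lceil q/m\rceil N$, Theorem 1 gives
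$$\#\{j>n_0:\sigma_j(x_j)\ge e^{-s}\}\le3\cdot20^d\lceil q/m\rceil N+2^dq\le4\cdot20^d\lceil q/m\rceil N.\tag{11}$$
In the asymptotic regime, $2^dq=o(N)$, so the second bound of Theorem 1 also applies to this count.

By (2) and $\beta_j\in[1,4]$,
$$f^*\le\max U_j\le U_j(x_j)+\varepsilon/4\le f(x_j)+3\sigma_j(x_j)+\varepsilon/4.$$
Every bad acquisition therefore has $\sigma_j(x_j)>\varepsilon/4=e^{-s}$, so both bounds hold for $W(\varepsilon)$.

**Lower bound.** Estimates of the following kind are standard. We prove them because we need uniformity in the lengthscales.

**Lemma 7.** *Fix $\tau\in(0,1]$ and let $s$ be large in terms of $\tau$. For every $L\ge1$, with $w=\log(e+s/L^2)$, there is a set $G\subset[0,L]$ with $|G|\ge\frac\tau{14}\lceil L/\sqrt s\rceil\,s/w$ and $\lambda_{\min}(K_1)\ge e^{-\tau s}$. If $L>\sqrt s$, we can also ensure that $|G|\ge L\sqrt{\tau s}/\pi$ and $\lambda_{\min}(K_{1/2})\ge e^{-\tau s}$.*

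*Proof.* Suppose $L>\sqrt s$, and take the grid of spacing $h=\pi/\sqrt{\tau s}\le1$. It has at least $L/h$ points, which suffices because $\lceil L/\sqrt s\rceil s/w\le2L\sqrt s$. For $\gamma\in\{\frac12,1\}$, Poisson summation shows that the symbol of the Toeplitz matrix $K_\gamma$ is
$$\sqrt{\frac{2\pi}{\gamma h^2}}\sum_{r\in\mathbb Z}\exp\Big(-\frac{(\omega+2\pi r)^2}{2\gamma h^2}\Big)\ge e^{-\tau s}\qquad(|\omega|\le\pi).$$

Suppose $L\le\sqrt s$. Take $p=\lfloor\tau s/(7w)\rfloor\ge\tau s/(14w)$ points with spacing $L/p$. The diagonal entries of $K_1^{-1}$ are the reciprocals of the leave-one-out variances. By (4), each is at most
$$\prod_{r=1}^p\Big(1+\frac p{L^2}\cdot\frac{p^2}{r^2}\Big)^2\le e^{2pw}\Big(\frac{p^p}{p!}\Big)^4\le e^{6pw}.$$
Hence $\lambda_{\min}^{-1}\le\operatorname{tr}K_1^{-1}\le e^{7pw}\le e^{\tau s}$. ∎

We also use a rank argument, valid for any real or complex kernel. Suppose the Gram matrix on $G$ has least eigenvalue at least $\lambda$, and $|A|\le|G|/2$. The posterior covariance on $G$ given $A$ is positive semidefinite, and it agrees with the Gram matrix on a subspace of dimension at least $|G|/2$. Taking traces,
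$$\max_{x\in G}\sigma^2(x\mid A)\ge\lambda/2.\tag{12}$$

**Lemma 8.** *(i) If $s\ge s_d$ and $|A|\le c_dN$, then $\max_{\mathcal X}\sigma(\cdot\mid A)\ge e^{-s/2}$. (ii) If $|A|<\binom{r+d}d$, then $\max_{\mathcal X}\sigma(\cdot\mid A)\ge e^{-d/2}\,7^{-rd}/\sqrt{r!}$.*

*Proof.* For (i), take the product of the sets in Lemma 7 with $\tau=1/(2d)$. Its Gram matrix is a Kronecker product with least eigenvalue at least $e^{-s/2}$. Now apply (12).

For (ii), choose a polynomial $h$ of degree at most $r$ that vanishes on $A$, with $\sum_ah_a^2=1$. By (3), $e^{-|x|^2/2}h$ has norm at most $\sqrt{r!}$. Bernstein's growth inequality bounds a univariate polynomial of degree $r$ on the unit circle by $7^r$ times its maximum modulus on $[0,1]$. Applying it in each coordinate, and then Parseval's identity, gives $\max_{[0,1]^d}|h|\ge7^{-rd}$. Now use (1). ∎

We claim that $n^*(\varepsilon)>n$ whenever every set $A$ of at most $n+1$ points satisfies $\max\sigma(\cdot\mid A)\ge8\varepsilon$. By Fubini's theorem, it suffices to consider deterministic methods. Let the method also evaluate its output, and let $A$ be the set of evaluated points.

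With positive $\nu$-probability, $\|f\|<\varepsilon$. By (2), the transcript therefore satisfies $\|\mu(\cdot\mid A)\|<\varepsilon$ with positive probability. Given such a transcript, $f$ is Gaussian with full support in the affine space $\mu(\cdot\mid A)+\{g:g|_A=0\}$. Indeed, the residual of Gaussian conditioning on a fixed set $A$ is the image of $f$ under a continuous affine map onto $\{g:g|_A=0\}$.

By (1), there is a unit-norm $g$ vanishing on $A$ with $\max g\ge8\varepsilon$. The function $\mu(\cdot\mid A)+g/2$ has norm below one, and the output has regret at least $2\varepsilon$ for it. The conditions "norm below one" and "regret above $\varepsilon$" are open, so they hold together with positive probability. This proves the claim.

For small $\varepsilon$ we have $e^{-s/2}\ge8\varepsilon$, and $N\ge(s/\log(e+s))^d$ is large. Lemma 8(i) thus gives $n^*(\varepsilon)\ge c_dN$. Lemma 8(ii), with $r=(2-o(1))s/\log s$, gives
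$$n^*(\varepsilon)\ge(1-o(1))\frac1{d!}\Big(\frac{2s}{\log s}\Big)^d.$$
Comparing with the asymptotic upper bound completes the proof. ∎

## D Proofs of Corollaries 1 and 2

The count (11) uses only the absence of repeats, so it holds in both corollaries.

*Proof of Corollary 1.* We bound EI from both sides, following Bull (2011). Put $r_j=f^*-y_j^*\le2$. At a maximizer of $f$, (2) shows that the improvement is at least $r_j$ on the event $\xi\ge1$, which has probability above $1/7$. At $x_j$, we use (2) and $\mathbb E\xi_+<\frac12$. Together these give
$$r_j/14\le\mathrm{EI}_j(x_j)\le(f(x_j)-y_j^*)_++2\sigma_j(x_j).$$
If $r_j>\varepsilon$, then either $\sigma_j(x_j)>\varepsilon/56$, or $f^*-f(x_j)\le\rho r_j$ with $\rho=27/28$. Acquisitions of the first kind are counted by (11).

Group those of the second kind by the integer $t\ge0$ with $r_j\in(2\rho^{t+1},2\rho^t]$. Once one member of a group completes, no further member can be issued, so each group has at most $q$ members. There are at most $1+28\log(2/\varepsilon)\le28s$ groups.

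Finally, for $d\ge3$ we have $N/m\ge(s/\log(e+s))^2$, which is at least a constant times $s$. ∎

*Proof of Corollary 2.* We may assume that $R$ is large, since otherwise the claim follows by enlarging $C$. Put $s=cR\log R$. The right side of (11) is at most a constant times $(s/\log s)^d+q(s/\log s)^{d-1}$, which is below $n/2$ for small $c$. Hence some $j\in(n/2,n]$ has $\sigma_j(x_j)<e^{-s}$.

Let $G$ be an $e^{-s}$-net of $\mathcal X$ with $O(e^{ds})$ points. Let $\mathcal E$ be the event that $|f-\mu_j|\le\sqrt{\beta_j}\sigma_j$ on $G\cup\{x_j\}$ for all $j\in(n/2,n]$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le2n(|G|+1)e^{-n/4}$. This is $O(e^{-2s})$, because $s=O(\sqrt n\log n)$.

On $\mathcal E$, the regret at the index found above is at most $(\Lambda+2\sqrt{2n})e^{-s}$, where $\Lambda=\max_{\mathcal X}|\nabla f|$. On $\mathcal E^c$, the regret is at most $\Lambda\operatorname{diam}\mathcal X$. Since $\mathbb E\Lambda^2<\infty$, the Cauchy–Schwarz inequality finishes the proof. ∎

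## E Proof of Theorem 4

We answer every query with zero. Then $U_j=\sqrt{\beta_j}\sigma_j$, so the acquisition functions within a round have the same maximizers. We will place the queries of $T=\lfloor c_dN/m\rfloor$ rounds so that afterwards $\max\sigma>\varepsilon$. The extremal function in (1) is then an objective consistent with all answers, for which all $qT$ acquisitions are bad. Let $A_0$ denote the whole initial design, and assume that $L_1=\min_iL_i$, so that $m=m_1$.

**Case 1: $L_1\le\sqrt s$.** Here $N/m$ is the value of $N$ for the box $\prod_{i\ge2}[0,L_i]$. In each round, choose $q$ new points of $\mathcal X$ within $\delta$ of a maximizer, on the line through it parallel to the first axis.

After $T$ rounds, the evaluated points have at most $2c_dN/m$ distinct projections $x'=(x_2,\dots,x_d)$. For small $c_d$, Lemma 8(i) in dimension $d-1$ gives a unit-norm $g(x')$ that vanishes on these projections and has $\max g\ge e^{-s/2}>\varepsilon$. The function $e^{-x_1^2/2}g(x')$ has unit norm, vanishes at all evaluated points, and has the same maximum.

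**Case 2: $L_1>\sqrt s$.** Now $s/2\le m_i\le s$ for all $i$, so
$$N/m\le2^{d+1}s^{d/2-1}\prod_iL_i.$$
We place the queries on small regular polygons. In the limit, these reveal only harmonic derivatives, a phenomenon known from least interpolation (de Boor and Ron, 1990). Write $z=x_1+\mathrm ix_2$ and $x''=(x_3,\dots,x_d)$, and let $\partial,\bar\partial$ be the Wirtinger derivatives in $z$.

*Step 1: a function invisible to these derivatives.* Let $S\subset\mathcal X$ be a set of $T$ centers. We have $k=\kappa\bar\kappa$ for the positive definite complex kernel
$$\kappa(x,y)=\exp\Big(\tfrac12z_x\bar z_y-\tfrac14|z_x|^2-\tfrac14|z_y|^2-\tfrac14|x''-y''|^2\Big).$$
In the first two coordinates, take the points of $4\mathbb Z^2$ in the box. There are at least $L_1L_2/16$ of them. Their Gram matrix has unit diagonal and absolute off-diagonal row sums at most $\sum_{v\in\mathbb Z^2\setminus\{0\}}e^{-4|v|^2}<\frac12$.

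In the other coordinates, use Lemma 7 with $\tau=1/(4d)$. For small $c_d$, the product grid has at least $4c_dN/m$ points. Its $\kappa$-Gram matrix has least eigenvalue at least $e^{-s/4}/2$.

By (12), some function $h$ of unit $\kappa$-norm vanishes on $A_0\cup S$ and has $\max_{\mathcal X}|h|^2\ge e^{-s/4}/4>\varepsilon$. It has the form $h=e^{-|z|^2/4}H(z,x'')$, with $H$ holomorphic in $z$. By the product theorem, $g=h\bar h$ has norm at most one in $\mathcal H$. Since $\partial\bar H=0$,
$$\partial^rg=\bar H\,\partial^r\big(e^{-|z|^2/2}H\big).$$
Thus $g$ vanishes on $A_0$, and $\partial^rg$ and its conjugate $\bar\partial^rg$ vanish on $S$ for all $r\ge0$.

*Step 2: shrinking polygons.* Assume that $S\cap A_0=\emptyset$. Let $A_\rho$ consist of $A_0$ and, around each $y\in S$, the regular $(2q+1)$-gon of radius $\rho$ in the $z$-plane. The feature map $\phi(x)=k(\cdot,x)$ is analytic, and in the complexification of $\mathcal H$,
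$$\phi(y+\rho e^{\mathrm i\omega})=\sum_{a,b\ge0}\frac{\rho^{a+b}e^{\mathrm i(a-b)\omega}}{a!\,b!}\,\partial^a\bar\partial^b\phi(y).$$
For $0\le r\le q$, take the discrete Fourier coefficients of orders $r$ and $-r$ over the polygon, and divide by $\rho^r$. As $\rho\to0$, they converge to $\partial^r\phi(y)/r!$ and $\bar\partial^r\phi(y)/r!$, because all other contributing terms have $a+b>r$.

These $2q+1$ limits per center, together with $\phi(A_0)$, are linearly independent, since $\mathcal H$ contains every polynomial times $e^{-|x|^2/2}$. Hence the projection onto the span of $\phi(A_\rho)$ converges to the projection onto their span. The function $g$ is orthogonal to that span. It follows that $\max\sigma(\cdot\mid A_\rho)>\varepsilon$ for all small $\rho$.

*Step 3: the run.* Fix a finite set $Y$ in the interior of $\mathcal X$, disjoint from $A_0$, that has at least $T$ points within $\delta/2$ of every point of $\mathcal X$. There are finitely many sets $S\subseteq Y$ of size $T$, so one radius $\rho<\delta/2$ works in Step 2 for all of them. Take it small enough that the polygons lie in $\mathcal X$ and are disjoint from each other and from $A_0$.

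In each round, choose an unused center in $Y$ within $\delta/2$ of a maximizer, and query $q$ vertices of its polygon. After $T$ rounds, the evaluated points form a subset of some $A_\rho$, so $\max\sigma>\varepsilon$. ∎

## F Proof of Proposition 1

Posterior variances increase with the nugget, so we may take $\eta^2=e^{-4s'}$. With a nugget, (1) becomes
$$V_\gamma^\eta(x\mid A)=\max\Big\{g(x)^2:\ \|g\|^2+\eta^{-2}\sum_{y\in A}g(y)^2\le1\Big\}.$$
Unit-norm functions are bounded by one. The proof of Lemma 1 therefore gives $V_2^\eta(x\mid A\cup B)\ge V_1^\eta(x\mid A)\,V_1(x\mid B)$.

Use the cells and the parameters $w_i,m_i,\Gamma_i$ of Appendix A, with $s'$ in place of $s$. Take $n$ of the indices in question from one cell. By (4), each has $V_2^\eta$-variance at least $e^{-2s'}$ given its predecessors among them. Consequently,
$$\log\det(I+\eta^{-2}K_2)\ge2s'n.$$

Center the cell, and split the monomial expansion of $k_2$ according to whether $w\cdot a\le t$, where $t=(4+2d)s'$. This writes $K_2=K'+K''$, with both parts positive semidefinite. Counting lattice points by unit cubes, the rank of $K'$ is at most
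$$\frac{(t+\sum_iw_i)^d}{d!\prod_iw_i}\le D:=20^d\prod_im_i.$$
By (6), each diagonal entry of $K''$ is at most $e^{-t}\exp(\sum_i\Gamma_ix_i^2)\le\eta^2$. Since $\operatorname{tr}K'\le n$,
$$\log\det(I+\eta^{-2}K_2)\le D\log\Big(1+\frac n{D\eta^2}\Big)+n\le4s'D+2n.$$
As $s'\ge2$, the two bounds give $n\le4D$. Summing over the cells proves the claim. ∎
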